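# A SHARP THRESHOLD ON SUBNETWORK SIZE FOR DEGREE BASED SUBSAMPLING WITH A COMMON OVERLAP

Claude

*Autonomous unpublished manuscript*

**Abstract:** `SONNET` detects communities by clustering subnetworks that share a common overlap. We determine how small the subnetworks can be made without losing accuracy, when the division may depend on the observed degrees and the number of repetitions is fixed. The setting is a symmetric Poisson degree corrected blockmodel whose mean degree $D=n^{o(1)}$ diverges. Its degree parameters have a polynomial lower tail and a bounded or power law upper tail. We find an explicit critical size. Below it, every way of dividing, clustering and stitching inflates the optimal whole-network error by a power of $D$. Above it, a polynomial time algorithm attains that error, including its leading constant. The overlap of this algorithm consists of the nodes of lowest degree and the nodes of highest degree. In contrast, uniform overlaps and overlaps that favor high degrees lose an unbounded factor on both sides of the threshold.

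*Key words and phrases:* Community detection, degree corrected blockmodel, divide and conquer, lower bound, sharp threshold, subsampling.

## 1. Introduction

Community detection on a large network is often limited by the size of the matrix that one machine can process. Divide and conquer methods address this by working on subnetworks, at the price of ignoring the edges between them. Real networks also have very uneven degrees, which the degree corrected blockmodel (DCBM) of Karrer and Newman (2011) is designed to capture. An ignored edge matters much more to some nodes than to others, so the degrees should influence how the network is divided.

Chakrabarty, Sengupta and Chen (2025) proposed `SONNET`. It selects an overlap, partitions the other nodes, clusters each part together with the overlap, and stitches the labels. They bounded the error of a simplified version under the DCBM with a uniformly sampled overlap. For heterogeneous degrees, they suggested favoring high degree nodes in the overlap. They tuned the algorithm by maximizing its data usage, which is the proportion of node pairs that it reads. Their results do not say how accurate a method of this form can be, or which overlap is best.

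Other scalable methods also come with upper bounds. Mukherjee et al. (2021) analyzed two ways of combining clusterings of subnetworks, and Yanchenko (2024) compared sampling schemes for divide and conquer algorithms. Bhadra et al. (2025) cluster one uniform subsample and assign the other nodes from their edges to it. They prove strong consistency under the DCBM, assuming in effect that every node has at least logarithmic expected degree in the subsample. Sampling budgets have been studied for blockmodels without degree correction (Yun and Proutiere, 2014; Basu et al., 2026). For the fully observed DCBM, Gao et al. (2018) found the minimax error up to a factor $1+o(1)$ in its logarithm. Their formula gives the most weight to low degree nodes, and Ke and Wang (2022) found a related effect for mixed memberships. We are not aware of a lower bound that accounts for the choice of the overlap.

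This paper gives such a bound and an algorithm that matches it. We work in a sparse symmetric Poisson DCBM with regular tails. The division may be any randomized function of the degree sequence, with a fixed number of repetitions, and the subnetworks may be processed in any way. As an example, let the degree parameters be uniform on $(0,2)$ and let $D$ be the mean degree. The optimal error on the whole network is then of order $1/D$. Subnetworks of size $tn\sqrt{\log D/(2JD)}$, where $J$ measures the separation of the communities, can attain this error up to a factor $1+o(1)$ if $t>1$. If $t<1$, the best possible factor is $D^{(1-t^2)/2+o(1)}$. For every fixed $t$, an overlap that is uniform or favors high degrees has error at least of order $(D\log D)^{-1/2}$.

Several ingredients are borrowed. We cluster high degree nodes by the method of Chen et al. (2018), and analyze it by the approach of Guédon and Vershynin (2016). Assignment by neighbor counts appears in Gao et al. (2018) and Bhadra et al. (2025). The proofs use the microcanonical form of the DCBM (Peixoto, 2017) and a switching argument in the spirit of McKay and Wormald (1990).

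Section 2 describes the model, the class of methods and our algorithm. Section 3 states the results, Section 4 applies them to two degree distributions, and Section 5 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Methodology

Let $S$ be the set of $n$ nodes of the network $G$, and let $G_U$ be the subnetwork induced by $U\subset S$. The adjacency matrix $A$ counts edges, with each loop counted twice. We write $A(U,U')=\sum_{i\in U,j\in U'}A_{ij}$. The degree sequence is $d=(d_i)$. We put $d(U)=\sum_{i\in U}d_i$, use the same convention for other vectors, and call $\mathrm{vol}(U)=d(U)/d(S)$ the volume of $U$.

Fix $K\ge2$ and $p>q>0$, normalized so that $p+(K-1)q=K$. Let $B$ be the $K\times K$ matrix with $p$ on the diagonal and $q$ elsewhere, and set
$$J=(\sqrt p-\sqrt q)^2/K .$$
The labels $\sigma_i$ are independent and uniform on $\{1,\dots,K\}$, and $\mathcal C_l=\{i:\sigma_i=l\}$. The degree parameters $\psi_i$ are independent copies of a positive variable $\psi$ with mean one, and are independent of the labels. Given these, the numbers of edges between distinct nodes are independent Poisson variables with means $(D/n)\psi_i\psi_jB_{\sigma_i\sigma_j}$. Loops have half this mean, as in Karrer and Newman (2011). With $Q$ denoting the quantile function of $\psi$, we assume the following throughout.

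**(A1)** $D\to\infty$ and $\log D=o(\log n)$.

**(A2)** There are $\alpha,c_0,c_1>0$ and $0<\beta\le1$ such that, as $x\downarrow0$,
$$Q(x)\sim c_0x^\alpha,\qquad V(x):=\int_{1-x}^1Q(t)\,dt\sim c_1x^\beta .$$

A bounded $\psi$ has $\beta=1$. A tail $P(\psi>x)\sim cx^{-b}$ with $b>1$ has $\beta=1-1/b$.

The error rate of an estimate is $\delta(\hat\sigma,\sigma)=n^{-1}\min_\pi|\{i:\pi(\hat\sigma_i)\ne\sigma_i\}|$, where $\pi$ ranges over permutations of the labels. The risk is the expectation of $\delta$ over all randomness, including $\sigma$ and the $\psi_i$. Let $R^*$ be the smallest risk of an estimator that sees all of $G$.

**Definition 1.** Fix a number of repetitions $r\ge0$. A *degree based scheme* uses $d$ and independent randomness to choose an overlap $S_0$ and $r+1$ partitions of $S'=S\setminus S_0$. Its output is any function of $d$, the randomness, and the subnetworks $G_{S_0\cup P}$ for all parts $P$. For $i\in S'$, let $U_i$ be the union of $S_0$ and the parts containing $i$. The scheme has *width* $\mu$ if $S_0$ and every $U_i$ always contain at most $\mu n$ nodes. We write $R(\mu)$ for the smallest risk of such a scheme.

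`SONNET` with a uniform or degree proportional overlap of size $o$ and parts of size $m$ has width $\{o+(r+1)m\}/n$, whichever clustering and label matching algorithms it uses. The DCBM algorithm of Bhadra et al. (2025) is a scheme with $r=0$ and $m=1$. When $r=0$, the width bounds the relative size of the subnetworks. We consider widths in the following range.

**(A3)** $\mu\to0$ and $D\mu^\beta/\log D\to\infty$.

An overlap can help in two ways. A high degree node, or hub, in the overlap supplies edges to every part. A low degree node in the overlap keeps all of its own edges, because it belongs to every subnetwork. Algorithm 1 uses both effects. Edges are counted with multiplicity, and tied votes are broken uniformly at random.

---

**Algorithm 1** Two-tailed overlap

**Input** A network $G$, the number of communities $K$, proportions $\omega_1\ge0$ and $\omega_2>0$, and a part size $m$.

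**Output** Labels $\hat\sigma$.

1. Sort the nodes by degree, breaking ties by index. Let $L$ be the first $\lfloor\omega_1n\rfloor$ nodes and $H$ the last $\lfloor\omega_2n\rfloor$ nodes. Set $S_0=L\cup H$.
2. Split $S'=S\setminus S_0$, in the order of the indices, into parts of size at most $m$.
3. Let $\hat Z$ maximize $\sum_{i,j\in H}\{A_{ij}-d_id_j/d(S)\}Z_{ij}$ over positive semidefinite matrices with unit diagonal and entries in $[0,1]$. With $\|x\|=\sum_{j\in H}d_j|x_j|$, choose $K$ rows of $\hat Z$ as centers so as to minimize $\sum_{i\in H}d_i\|\hat Z_{i*}-\text{nearest center}\|$. Give each hub the index of its nearest center as a provisional label.
4. In each subnetwork, give every node of the part the most frequent provisional label among its neighbors in $H$.
5. For each $i\in S_0$ and each label $l$, every subnetwork reports the number of edges from $i$ to nodes of its part labeled $l$. Give $i$ the label with the largest total.

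---

Step 3 is the same in every subnetwork, so no label matching is needed. The algorithm is a degree based scheme of width $\omega_1+\omega_2+m/n$, and it runs in polynomial time for fixed $K$.

## 3. Theoretical Results

The constants $c$ and $C$ are positive. They depend only on $K,p,q,r$, the law of $\psi$, and any subscript.

### 3.1 General Lower Bound

**Theorem 1.** *Assume (A1)–(A3), and fix $\epsilon,a>0$. For all large $n$, every degree based scheme of width $\mu$ has risk at least*
$$c_\epsilon\,E\Big[\frac1n\sum_{i\notin S_0}\exp\{-(1+\epsilon)J\,d_i\,\mathrm{vol}(U_i)\}\Big]-D^{-a}.\tag{3.1}$$

Here $d_i\,\mathrm{vol}(U_i)$ is roughly the number of edges of $i$ that the scheme sees. The difficulty is that the division may depend arbitrarily on the degrees, so changing one edge can change every subnetwork. The proof exchanges the labels and the unseen neighbors of two nodes in a way that preserves all degrees and all subnetworks.

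### 3.2 Error Bound for the Two-Tailed Overlap

We first identify the benchmark. Consider $k$ independent votes, each equal to the true label with probability $p/K$ and to each other label with probability $q/K$. Let $e_k$ be the probability that their plurality is wrong, with uniform tie breaking. A Chernoff bound gives $e_k\le K(1-J)^k$.

**Theorem 2.** *Under (A1) and (A2),*
$$R^*\sim R_0:=(c_0D)^{-1/\alpha}\sum_{k\ge0}w_ke_k,\qquad\text{where } w_k=\frac{\Gamma(k+1/\alpha)}{\alpha\,k!}.$$

**Theorem 3.** *Assume (A1) and (A2). Suppose that $\omega_1,\omega_2\to0$ and $D\omega_2^\beta/\log D\to\infty$. For every $\epsilon\in(0,1)$ and all large $n$, the risk of Algorithm 1 is at most*
$$R^*\Big[1+\epsilon+C_\epsilon\,\omega_2^{-\beta/\alpha}\exp\{-(1-\epsilon)Jc_0c_1D\omega_1^\alpha\omega_2^\beta\}\Big].\tag{3.2}$$

In the exponent, $c_0D\omega_1^\alpha$ represents the smallest degree outside the overlap, and $c_1\omega_2^\beta$ represents the volume of the hubs. For a given $\omega_1+\omega_2$, their product is largest when $\omega_1:\omega_2=\alpha:\beta$.

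### 3.3 The Critical Width

Define
$$\kappa=Jc_0c_1\frac{\alpha^\alpha\beta^\beta}{(\alpha+\beta)^{\alpha+\beta}},\qquad \gamma=\frac{\beta}{\alpha(\alpha+\beta)},\qquad \mu_c=\Big(\frac{\gamma\log D}{\kappa D}\Big)^{1/(\alpha+\beta)} .$$
The two preceding bounds yield our main result.

**Theorem 4.** *Assume (A1)–(A3), and let $y=\kappa D\mu^{\alpha+\beta}$. For every $\epsilon\in(0,1)$ and all large $n$,*
$$\max\{1,\ c_\epsilon\mu^{-\beta/\alpha}e^{-(1+\epsilon)y}\}\le\frac{R(\mu)}{R^*}\le1+\epsilon+C_\epsilon\mu^{-\beta/\alpha}e^{-(1-\epsilon)y}.\tag{3.3}$$
*In particular, for fixed $t>0$,*
$$\frac{R(t\mu_c)}{R^*}=\begin{cases}1+o(1),&t>1,\\ D^{\gamma(1-t^{\alpha+\beta})+o(1)},&t<1.\end{cases}\tag{3.4}$$
*The upper bounds are attained by Algorithm 1 with $\omega_1:\omega_2=\alpha:\beta$, $\omega_1+\omega_2=\mu(1-1/\log D)$ and $m=\lfloor\mu n/\log D\rfloor$.*

The tail indices are needed only to reach the exact constant in the threshold. By Theorem 3, the choice $\omega_1=\omega_2=\mu/3$ and $m=\lfloor\mu n/3\rfloor$ has risk $(1+o(1))R^*$ whenever $\mu\to0$ and $\mu/\mu_c\to\infty$.

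### 3.4 Uniform Overlaps and Overlaps that Favor Hubs

Call a scheme *monotone* if $P(i\in S_0\mid d)\le P(j\in S_0\mid d)$ whenever $d_i<d_j$. This covers uniform sampling, sampling proportional to degree, and taking the largest degrees.

**Theorem 5.** *Assume (A1)–(A3). The following hold for all large $n$.*

*(a) Every monotone scheme of width $\mu$ has risk at least $c\mu^{-\beta/\alpha}R^*$, and some monotone scheme attains this order.*

*(b) If $D\mu\to\infty$, every scheme of width $\mu$ whose overlap and partitions are drawn uniformly at random with prescribed sizes has risk at least $c\mu^{-1/\alpha}R^*$.*

Thus no choice of clustering or stitching algorithm makes a monotone scheme optimal in this range. The theorem also shows that data usage does not determine accuracy. At width $2\mu_c$, Algorithm 1 has subnetworks covering at most a proportion $4\mu_c\to0$ of the pairs, and it loses nothing asymptotically. A uniform division with the same sizes has the same data usage and loses a power of $D$.

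## 4. Application

### 4.1 Uniform Degree Parameters

If $\psi$ is uniform on $(0,2)$, then $\alpha=\beta=1$ and $c_0=c_1=2$. Hence $R^*\sim\sum_ke_k/(2D)$ and $\mu_c=\sqrt{\log D/(2JD)}$. The overlap of Theorem 4 has equal numbers of low degree nodes and hubs. By Theorem 5, the best monotone scheme has risk of order $1/(D\mu)$.

Table 3 of Chakrabarty et al. (2025) uses degree parameters uniform on $[1,100]$. With $n=10000$ and no repetitions, its three smallest widths are $0.040$, $0.085$ and $0.120$. The reported errors are $7.07\%$, $3.04\%$ and $2.07\%$, which are nearly proportional to $1/\mu$. Those networks do not satisfy our assumptions, so the agreement is only suggestive.

### 4.2 Power Law Degree Parameters

If $P(\psi>x)=(1+x)^{-2}$, then $\alpha=1$, $\beta=1/2$, $c_0=1/2$ and $c_1=2$. Hence $\mu_c=\{\sqrt3\log D/(2JD)\}^{2/3}$, and two thirds of the overlap of Theorem 4 consists of low degree nodes. Table 1 compares the designs.

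| Method | Uniform $\psi$ | Power law $\psi$ |
|---|---|---|
| Uniform division (lower bound) | $(D\log D)^{-1/2}$ | $D^{-1/3}(\log D)^{-2/3}$ |
| Best monotone scheme | $(D\log D)^{-1/2}$ | $D^{-2/3}(\log D)^{-1/3}$ |
| Algorithm 1 | $D^{-1}$ | $D^{-1}$ |
| Whole network | $D^{-1}$ | $D^{-1}$ |

Table 1: Order of the risk at width $2\mu_c$, from Theorems 2, 4 and 5.

## 5. Discussion

Under (A1)–(A3), we found the smallest width at which a degree based scheme can match the whole network. The overlap that achieves it departs from earlier advice, since it must contain low degree nodes.

The threshold is a consequence of having a single common overlap. Suppose that $L$ is split into batches of size at most $\mu n/3$, and that one subnetwork is formed from $H$, one batch and one part, in all combinations. Algorithm 1 can still be carried out. Take $\omega_2=\mu/3$, $m=\lfloor\mu n/3\rfloor$ and $\omega_1=\{\log D/(D\mu^\beta)\}^{1/(2\alpha)}$. Theorem 3 then gives risk $(1+o(1))R^*$ with subnetworks of size at most $\mu n$, for every $\mu$ satisfying (A3). The cost is a larger number of subnetworks.

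Our lower bounds do not cover a growing number of repetitions, or divisions that inspect individual edges, such as random walks. We have not treated general block matrices or dense networks. Finally, Algorithm 1 changes the detection and voting steps of `SONNET` as well as its overlap. We do not know how much of the gain survives when only the overlap is changed.

## Supplementary Materials

### S1. Preliminaries

A sequence is *negligible* if it is $O(D^{-a})$ for every $a$. We write $\nu$ for any such sequence. It may change from line to line and depend on fixed parameters, but not on the scheme, node or set under consideration. By (A1), $n^{-c}$ is negligible. By Markov's inequality, a nonnegative variable with negligible mean is at most $\nu$ outside an event of negligible probability.

Let $\bar d$ be Poisson with random mean $D\psi$, and let $P_k=P(\bar d=k)$.

**Lemma S1.**

*(a) For all $t\ge0$, $P(\bar d\le t)\le C\{(t+1)/D\}^{1/\alpha}$. If $t\to\infty$ and $t=o(D)$, then $P(\bar d\le t)\sim\{t/(c_0D)\}^{1/\alpha}$. For fixed $k$, $P_k\sim w_k(c_0D)^{-1/\alpha}$.*

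*(b) For $0<\lambda\le1$, $Ee^{-\lambda\bar d}\le C(D\lambda)^{-1/\alpha}$.*

*(c) If $X$ is Poisson with mean $Dx$, then $E\{|X-Dx|-\epsilon D(x+1)\}_+\le C_\epsilon e^{-c_\epsilon D}$.*

*Proof.* By (A2), $P(\psi<x)\sim(x/c_0)^{1/\alpha}$ as $x\downarrow0$, and $P(\psi<x)\le Cx^{1/\alpha}$ for all $x>0$. If $\xi$ is an independent Gamma$(k+1)$ variable, then $P(\bar d\le k)=P(\psi<\xi/D)$. Since $E\xi^{1/\alpha}=\Gamma(k+1+1/\alpha)/k!$, the first claim in (a) follows. The second holds because $\xi/k\to1$ with bounded moments of all orders. The third follows by dominated convergence and differencing in $k$.

For (b), write $Ee^{-\lambda\bar d}=P(\bar d\le\xi/\lambda)$ with $\xi$ standard exponential, and apply (a). For (c), integrate the bound $P(|X-Dx|>t)\le2\exp\{-t^2/(2Dx+2t)\}$ over $t\ge\epsilon D(x+1)$. ∎

Let $N_{kl}=|\{i:d_i=k,\sigma_i=l\}|$ and $M_{ll'}=A(\mathcal C_l,\mathcal C_{l'})$.

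**Lemma S2.** *Outside an event of negligible probability,*
$$\sum_{k,l}(1+k)\Big|\frac{N_{kl}}n-\frac{P_k}K\Big|\le\nu,\qquad \max_{l,l'}\Big|\frac{M_{ll'}}{nD}-\frac{B_{ll'}}{K^2}\Big|\le\nu.\tag{S.1}$$

*Proof.* Since $Q(1-x)\le V(x)/x\le Cx^{\beta-1}$, we have $E\psi^{1+\beta}<\infty$. Let $\Omega$ be the event that $\max_i\psi_i\le n^{1-\beta/4}$ and $|\psi(\mathcal C_l)-n/K|\le n^{1-\beta/4}$ for all $l$. Independent centered variables satisfy $E|\sum X_i|^{1+\beta}\le2\sum E|X_i|^{1+\beta}$ (von Bahr and Esseen, 1965). With Markov's inequality, this gives $P(\Omega^c)\le Cn^{-\beta/2}$.

Condition on labels and degree parameters in $\Omega$. Each $M_{ll'}$ is a Poisson variable or twice one, with mean $(D/n)\psi(\mathcal C_l)\psi(\mathcal C_{l'})B_{ll'}$. Chebyshev's inequality gives the second bound in (S.1).

For $i\ne j$, the numbers of edges from $i$ and from $j$ to $S\setminus\{i,j\}$ are independent Poisson variables. The first has mean $D\psi_i\{1+O(n^{-\beta/4})\}$, and the rest of $d_i$ has mean $O(D\psi_in^{-\beta/4})$. The same holds for $j$. We can therefore couple $d_i,d_j$ to independent Poisson variables $\bar d_i,\bar d_j$, with means $D\psi_i,D\psi_j$, so that
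$$E|d_i-\bar d_i|\le CD\psi_in^{-\beta/4},\tag{S.2}$$
and likewise for $j$.

Removing the conditioning, $(\sigma_i,d_i)$ and $(\sigma_j,d_j)$ are within total variation $CDn^{-\beta/4}$ of two independent pairs with mass function $P_k/K$. Hence $E(N_{kl}/n-P_k/K)^2\le CDn^{-\beta/4}$. The terms of (S.1) with $k\le n^{\beta/32}$ thus have a sum with negligible mean.

For the larger $k$, the sum $\sum kP_k$ is negligible because $E\bar d^{1+\beta}\le CD^{1+\beta}$. The corresponding sum $\sum kN_{kl}/n$ is also negligible, since both $d(S)/n$ and the contribution of the smaller $k$ equal $D+O(\nu)$. ∎

Call $(d,N,M)$ *typical* if (S.1) holds. Typical degree sequences have two properties.

**(P1)** If $x\to0$ and $Dx^\alpha\to\infty$, the degree of rank $(1+o(1))xn$ from the bottom is $(1+o(1))c_0Dx^\alpha$.

**(P2)** If $x\ge D^{-a}$ for a fixed $a$, the $\lfloor xn\rfloor$ nodes of largest degree have volume $(1+o(1))V(x)$.

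Property (P1) follows from Lemma S1(a). For (P2), let $T_x(Y)=\min_{t\ge0}\{tx+E(Y-t)_+\}$. This is the contribution of the top fraction $x$ to the mean of a nonnegative variable $Y$, and it is monotone and subadditive in $Y$. Now $T_x(D\psi)=DV(x)$ and $V(x)\ge x$. So Lemma S1(c) gives $|T_x(\bar d)-DV(x)|\le2\epsilon DV(x)+\nu$ for every $\epsilon>0$. By (S.1), replacing the law of $\bar d$ by the empirical law of the degrees changes $T_x$ by at most $\nu$. This proves (P2).

Number the $d_i$ half-edges at each node uniformly at random, so that $G$ becomes a matching of half-edges. Given the degree parameters, the probability of a label vector and a matching is
$$K^{-n}\exp\Big\{-\frac D{2n}\sum_{i,j}\psi_i\psi_jB_{\sigma_i\sigma_j}\Big\}\Big(\frac Dn\Big)^{d(S)/2}\prod_i\frac{\psi_i^{d_i}}{d_i!}\prod_{l,l'}B_{ll'}^{M_{ll'}/2}.$$
Its average over the $\psi_i$ depends only on $N$ and $M$. Hence, given $(d,N,M)$, the labels and the matching are *uniform* over all compatible configurations.

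We write $\mathbf P_0$ for the conditional law given a typical $(d,N,M)$ and the randomness used in the division. The division is fixed under $\mathbf P_0$, and every community has $(1+o(1))n/K$ nodes. The *profile* of $i$ in a set $U$ is the vector with entries $A(\{i\},U\cap\mathcal C_l)$.

**Lemma S3.** *Under $\mathbf P_0$, let $U$ and $T$ be fixed sets, with $\mathrm{vol}(U)=u$ and $d(T)\le D^{O(1)}$.*

*(a) Outside an event of negligible probability, $|\mathrm{vol}(U\cap\mathcal C_l)-u/K|\le\nu$ for all $l$.*

*(b) Given any $\sigma$ satisfying (a), an edge with both ends in $T$ exists with negligible probability. The profiles in $U$ of the nodes $i\in T$ are within negligible total variation of independent multinomial vectors. These have $d_i$ trials, cell probabilities $uB_{\sigma_il}/K$, and an unrecorded cell of probability $1-u$.*

*Proof.* Put $N_k=\sum_lN_{kl}$. By symmetry, the labels are arranged uniformly among the nodes of degree $k$. The number of such nodes in $U\cap\mathcal C_l$ is therefore hypergeometric, with standard deviation at most $\sqrt{N_k}$. Its mean is within $|N_{kl}-N_k/K|$ of $|\{i\in U:d_i=k\}|/K$. Multiply by $k$ and sum. By (S.1), $\sum_kk|N_{kl}-N_k/K|\le n\nu$ and
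$$\sum_kk\sqrt{N_k}\le n^{3/4}+\sum_{k>n^{1/8}}kN_k\le n\nu .$$
This proves (a).

For (b), reveal the partners of the half-edges of $T$ one at a time. At each step, the remaining matching is uniform subject to the remaining counts $M'$. A half-edge in $\mathcal C_l$ is thus matched into $\mathcal C_{l'}$ with probability $M'_{ll'}/\sum_jM'_{lj}$. Its partner is then uniform among the available half-edges there. The counts are of order $nD$ and have changed by only $D^{O(1)}$. So the partner is in $U\cap\mathcal C_{l'}$ with probability $uB_{ll'}/K+O(\nu)$, and in $T$ with negligible probability. Summing these errors over the $D^{O(1)}$ steps proves (b). ∎

We also use the following fact.

**(P3)** Suppose that all communities of $\sigma$ have size $(1+o(1))n/K$, and that $\sigma'$ differs from $\sigma$ in at most two nodes. If $\pi(\hat\sigma)$ differs from $\sigma$, and $\pi'(\hat\sigma)$ from $\sigma'$, in at most $n/(4K)+1$ nodes each, then $\pi=\pi'$.

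Indeed, every community contains a node at which these four label vectors agree.

### S2. Proof of Theorem 1

Work under $\mathbf P_0$, and also condition on any randomness in the estimator. It suffices to prove (3.1) conditionally, with remainder $O(D^{-a})$ and with $c_\epsilon$ not depending on $a$.

*Step 1: classes of nodes.* Let $\tau=D^{-(a+2)/\beta}$. In each partition, merge the parts with fewer than $\tau n$ nodes into blocks of fewer than $2\tau n$ nodes, so that at most one block has fewer than $\tau n$ nodes. Every other part is a block by itself. Each partition then has at most $1/\tau+1$ blocks.

Put two nodes of $S'$ in the same class if they have the same degree and lie in the same block of every partition. For a class, let $k$ be its degree, let $U$ be the union of $S_0$ and its blocks, and set $u=\mathrm{vol}(U)$. By (P2), each node $i$ of the class satisfies
$$\mathrm{vol}(U_i)\le u\le\mathrm{vol}(U_i)+O(D^{-a-2}),$$
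and $u\to0$ uniformly.

Keep only the classes with
$$k\le D^{a+1},\qquad P_k\ge D^{-2a-1},\qquad Jku\le a\log D .$$
By (S.1), the first two restrictions remove $O(nD^{-a})$ nodes. For the other nodes, $ku=d_i\mathrm{vol}(U_i)+o(1)$. So the third restriction removes only terms of size $O(D^{-a})$ from the sum in (3.1). There remain $D^{O(1)}$ classes.

*Step 2: an ambiguous profile.* Fix a class and put $x=ku$. Let $\lambda_1=\lambda_2=x\sqrt{pq}/K$, and let $\lambda_l=xq/K$ for $l\ge3$. Then $\sum_l\lambda_l=(1-J)x$. Set $h_l=\lfloor\lambda_l\rfloor$ and $|h|=\sum_lh_l$.

Under the multinomial law of Lemma S3, the profile $h$ has the same probability $\rho$ for labels 1 and 2. Since $|h|\le x$, we have $k!/(k-|h|)!\ge\{k(1-u)\}^{|h|}$. Stirling's formula and the bound $(1-u)^k\ge e^{-(1+u)x}$ give
$$\rho\ge(1-u)^k\prod_l\frac{\lambda_l^{h_l}}{h_l!}\ge c(1+x)^{-K/2}e^{-(J+u)x}\ge c_\epsilon e^{-(1+\epsilon)Jx}.\tag{S.3}$$

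Let $g=\lfloor1/\rho\rfloor+1$, so that $g\le2/\rho\le D^{O(1)}$. Split the class into fixed groups of $g$ nodes. Over all classes, only $D^{O(1)}$ nodes are left over.

For one group, let $\mathcal E$ be the event that:

- no edge has both ends in the group;
- exactly one of its nodes has label 1 and profile $h$ in $U$;
- exactly one of its nodes has label 2 and profile $h$ in $U$.

The labels in the group are a sample without replacement from those of the nodes of degree $k$. By (S.1) and $P_k\ge D^{-2a-1}$, they are within negligible total variation of independent uniform labels. Lemma S3 now gives
$$\mathbf P_0(\mathcal E)\ge g(g-1)(\rho/K)^2(1-\rho)^{g-2}-\nu\ge\frac1{2eK^2}-\nu .$$
The last step uses $g\rho\ge1$, $(g-1)\rho\ge1/2$ and $g-2\le1/\rho-1$.

*Step 3: the exchange.* On $\mathcal E$, call the two distinguished nodes $i$ and $i'$. Each has $k-|h|$ half-edges matched outside $U$. Exchange the partners of these half-edges between $i$ and $i'$, in the order of their numbering. Also exchange the two labels.

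This preserves $d$ and $N$. It preserves $M$, because the two profiles in $U$ are equal and the neighbors outside $U$ move with the label. The other nodes of the group are not adjacent to $i$ or $i'$, so their profiles do not change. The exchange is therefore an involution of $\mathcal E$, and it preserves the uniform law $\mathbf P_0$.

Every subnetwork containing $i$ or $i'$ lies inside $U$. Hence no subnetwork changes, and neither does $\hat\sigma$.

*Step 4: counting errors.* If $\delta>1/(4K)$, call every node *charged*. Otherwise, call a node charged if it is misclassified under the optimal permutation. At most $4Kn\delta$ nodes are charged.

By (P3), the node $i$ is charged before or after the exchange. Each group thus contains a charged node with probability at least $\mathbf P_0(\mathcal E)/2$. So the conditional mean of $n\delta$ is at least $c$ times the number of groups. That number is the sum of $1/g\ge\rho/2$ over all grouped nodes. Inequality (S.3) completes the proof. ∎

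### S3. Two Lemmas on Algorithm 1

Assume the conditions of Theorem 3, and put $v=V(\omega_2)$. Then $Dv/\log D\to\infty$ and $|H|\le nv$. For typical degrees, $d(H)\sim nDv$ and $\mathrm{vol}(S')\to1$. Moreover, every node outside $H$ has degree at most $d(S)/|H|\le D^{O(1)}$.

**Lemma S4.** *Fix $\epsilon>0$. Outside an event of negligible probability, $A(H,H)\le CnDv^2$. Outside such an event, the hubs with a wrong provisional label also have total degree at most $\epsilon\,d(H)$, after a permutation of the labels.*

*Proof.* It suffices to obtain $C\epsilon\,d(H)$ for all small $\epsilon$. We work on $\Omega$ with typical degrees, and discard events of negligible probability.

Let $\Delta=\sum_{i\in H}|d_i-D\psi_i|$. By (S.2) and Lemma S1(c),
$$\sum_{i\in S}\{|d_i-D\psi_i|-\epsilon D(\psi_i+1)\}_+\le n\nu .$$
Hence $\Delta\le\epsilon\{d(H)+\Delta+D|H|\}+n\nu$. For $\epsilon\le1/4$, it follows that $\Delta\le3\epsilon nDv$ and $\psi(H)\le2nv$.

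Since $H$ depends on the data, we use a union bound. Given the labels and degree parameters, consider sets $U,U'$ of at most $\omega_2n$ nodes with $\psi(U),\psi(U')\le2nv$. The variable $A(U,U')$ is a sum of independent Poisson variables with coefficients at most 2, and its mean is at most $4pnDv^2$. By Bernstein's inequality, it deviates from its mean by more than $\epsilon nDv^2$ with probability at most $2e^{-c_\epsilon nDv^2}$. The number of pairs of sets is at most
$$(e/\omega_2)^{2\omega_2n}=e^{O(nv\log D)}=e^{o(nDv^2)} .$$
So no such deviation occurs for any $U,U'\subset H$. This proves the first claim.

For $i,j\in H$, define
$$W_{ij}=A_{ij}-\frac{d_id_j}{d(S)},\qquad W^*_{ij}=\frac{d_id_j(B_{\sigma_i\sigma_j}-1)}{nD}.$$
The deviation bound, the bound on $\Delta$ and $d(S)\sim nD$ give $x^\top(W-W^*)x'\le C\epsilon nDv^2$ for all sign vectors $x,x'$.

Grothendieck's inequality (Guédon and Vershynin, 2016, Fact 3.2) implies that $|\langle Y,Z\rangle|\le2\max_{x,x'}x^\top Yx'$ for every matrix $Y$ and every positive semidefinite $Z$ with unit diagonal. Let $Z^*_{ij}=\mathbf 1\{\sigma_i=\sigma_j\}$. The optimality of $\hat Z$ gives
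$$\frac{\min(p-1,1-q)}{nD}\sum_{i,j\in H}d_id_j|\hat Z_{ij}-Z^*_{ij}|\le\langle W^*,Z^*-\hat Z\rangle\le\langle W^*-W,Z^*-\hat Z\rangle\le C\epsilon nDv^2 .$$
Thus $\zeta_i=\|\hat Z_{i*}-Z^*_{i*}\|$ satisfies $\sum_id_i\zeta_i\le C\epsilon\,d(H)^2$.

By Lemma S3(a), $d(H\cap\mathcal C_l)\sim d(H)/K$ for each $l$. Taking as centers the rows with the smallest $\zeta_i$ in each community gives an objective of at most $2\sum_id_i\zeta_i$ in Step 3. For the optimal centers, therefore,
$$\sum_id_i\|Z^*_{i*}-\text{center of }i\|\le3\sum_id_i\zeta_i .$$
Call $i$ good if its distance in the left-hand sum is less than $d(H)/(2K)$. The other hubs have total degree at most $C\epsilon\,d(H)$, so every community contains a good hub. Rows of $Z^*$ from different communities are at distance $(2+o(1))d(H)/K$. Hence good hubs from different communities have different centers. As there are only $K$ centers, all good hubs are correct under one permutation. ∎

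From now on, rename the estimated labels by a permutation that minimizes the total degree of the wrongly labeled hubs. This permutation depends only on $\sigma$, $d$ and $G_H$. We treat two votes together.

- In the first, $U=H$ and $i\in S'$. We reveal $\sigma$ and all edges inside $H$.
- In the second, $U=S'$ and $i\in L$. We reveal $\sigma$, all edges with an end in $H$, and the tie breaks in Step 4.

In both cases, the revealed data determine the labels on $U$ that are used to classify $i$. Call a half-edge *free* if it is not part of a revealed edge. For a fixed $\eta\in(0,1)$, let $\mathcal E_U$ be the event that each $U\cap\mathcal C_l$ has at least $d(U)/(2K)$ free half-edges, and that the wrongly labeled nodes of $U$ have total degree at most $\eta\,d(U)/(4K)$.

**Lemma S5.** *In both cases, with $k=d_i$ and $u=\mathrm{vol}(U)$,*
$$\mathbf P_0(\hat\sigma_i\ne\sigma_i,\ \mathcal E_U)\le\min\big\{Ke^{-(J-\eta p/q)uk},\ e_k+k(1-u+\eta)\big\}+\nu .$$

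*Proof.* Let $X$ be the profile of $i$ in $U$. Let $Y$ be the number of edges from $i$ to wrongly labeled nodes of $U$.

Permuting the free half-edges within $U\cap\mathcal C_l$ preserves $\mathbf P_0$, the revealed data and $X$. Given the last two, the partners of $i$ in $U\cap\mathcal C_l$ are therefore a sample without replacement from its free half-edges. On $\mathcal E_U$, each pool has at least $cn\ge2k$ half-edges, and a proportion at most $\eta/2$ of them are wrongly labeled. So $Y$ is stochastically at most Binomial$(|X|,\eta)$.

An error requires $X_l-X_{\sigma_i}+2Y\ge0$ for some $l\ne\sigma_i$. By Markov's inequality, its conditional probability is at most $\min\{1,f(X)\}$, where
$$f(X)=\sum_{l\ne\sigma_i}(p/q)^{(X_l-X_{\sigma_i})/2}(1+\eta p/q)^{|X|}.$$
As $\min\{1,f\}$ is bounded, Lemma S3 lets us take $X$ multinomial at a negligible cost. Since $\{2\sqrt{pq}+(K-2)q\}/K=1-J$, we then have
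$$Ef(X)=(K-1)\{1-u+u(1-J)(1+\eta p/q)\}^k .$$
This gives the first bound.

For the second, an error requires that $|X|<k$, or that $Y\ge1$, or that $|X|=k$ and the plurality of $X$ is wrong. Up to negligible terms, these contribute at most $k(1-u)$, $k\eta$ and $e_k$. ∎

### S4. Proofs of Theorems 2 and 3

We first prove (3.2) with $R_0$ in place of $R^*$. By dominated convergence, we can choose $\eta$ such that $\eta p/q\le\epsilon J/4$ and
$$\sum_kw_k\min\{Ke^{-Jk/2},\ e_k+2\eta k\}\le(1+\epsilon/2)\sum_kw_ke_k .$$
By Lemmas S3(a) and S4, $\mathcal E_H$ fails with negligible probability. All expectations in the next three steps are restricted to typical $(d,N,M)$. Put
$$y_0=Jc_0c_1D\omega_1^\alpha\omega_2^\beta,\qquad\Phi=(D\omega_2^\beta)^{-1/\alpha}e^{-(1-\epsilon)y_0}.$$

*Nodes outside the overlap.* Let $u=\mathrm{vol}(H)\sim c_1\omega_2^\beta$. Every $i\in S'$ satisfies $Jud_i\ge(1-o(1))y_0-1$. This is trivial if $y_0\le1$. Otherwise $D\omega_1^\alpha\to\infty$, and it follows from (P1). Since also $Du\ge1$,
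$$(1+d_i/D)\,e^{-(1-\epsilon/4)Jud_i}\le C_\epsilon\,e^{-(1-\epsilon)y_0}\,e^{-\epsilon Jud_i/8}.$$
Lemma S5, (S.1) and Lemma S1(b) yield
$$E\Big[\frac1n\sum_{i\in S'}(1+d_i/D)\mathbf 1\{\hat\sigma_i\ne\sigma_i\}\Big]\le C_\epsilon\Phi+\nu.\tag{S.4}$$

*Low degree nodes.* Each set $S'\cap\mathcal C_l$ has at least $d(S'\cap\mathcal C_l)-d(H)$ free half-edges in the second vote. So Lemma S3(a), (S.4) and Markov's inequality show that $\mathcal E_{S'}$ fails with probability at most $C_\epsilon\Phi+\nu$. By Lemma S5 and $\mathrm{vol}(S')\to1$, errors in $L$ on the event $\mathcal E_{S'}$ add at most
$$\sum_kP_k\min\{Ke^{-Jk/2},\ e_k+2\eta k\}+\nu\le(1+\epsilon/2+o(1))R_0$$
to the risk. The last step uses Lemma S1(a) and dominated convergence.

*Hubs.* Since $P(\psi\ge1)>0$, a proportion at least $c$ of the nodes have degree at least $D/2$. Hence all hubs do. Nodes of degree above $D^{2+1/\alpha}$ form a proportion $o(R_0)$, and we count them as errors.

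For any other hub, apply Lemma S3 and Hoeffding's inequality to its profile in $S'$. Outside an event of negligible probability, the entry for its own community exceeds every other entry by at least $cD$. Such a hub is misclassified in Step 5 only if at least $cD/2$ of its edges lead to misclassified nodes of $S'$. By (S.4), these hubs add at most $C_\epsilon\Phi+\nu$ to the risk.

Adding the three contributions proves (3.2) with $R_0$ in place of $R^*$. Taking $\omega_1=\omega_2=1/\log D$ shows that $R^*\le(1+o(1))R_0$.

*Lower bound on $R^*$.* Take any estimator. Let $\pi_i$ be an optimal permutation on $S\setminus\{i\}$, and put $\tilde\sigma_i=\pi_i(\hat\sigma_i)$. Then $\tilde\sigma_i$ depends only on $G$, the other labels and independent randomness.

Modify the model by removing the loops at $i$, and by giving the number $X_l$ of edges from $i$ to $\mathcal C_l\setminus\{i\}$ the mean $D\psi_iB_{\sigma_il}/K$. Their endpoints are still drawn in proportion to the degree parameters. As in the proof of (S.2), this changes the joint law negligibly in total variation.

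In the modified model, condition on $G$ and on $(\sigma_j,\psi_j)_{j\ne i}$. The posterior probability of $\sigma_i=l$ is proportional to $(p/q)^{X_l}$, so the plurality rule is optimal. Thus, for fixed $k_0$,
$$P(d_i\le k_0,\ \tilde\sigma_i\ne\sigma_i)\ge\sum_{k\le k_0}P_ke_k-\nu .$$
Now let $(d,N,M)$ be typical. If $\delta\le1/(4K)$, then (P3) shows that every $\pi_i$ is the optimal permutation on $S$. In any case, only a proportion $o(1)$ of the nodes have degree at most $k_0$. Hence
$$\frac1n\sum_i\mathbf 1\{d_i\le k_0,\ \tilde\sigma_i\ne\sigma_i\}\le\delta+o(1)\mathbf 1\{\delta>1/(4K)\}\le(1+o(1))\delta .$$
Take expectations, apply Lemma S1(a), and let $k_0\to\infty$. This gives $R^*\ge(1-o(1))R_0$, and completes the proofs of both theorems. ∎

### S5. Proofs of Theorems 4 and 5

Put $z=(D\mu^\beta)^{-1/\alpha}$. Then $z\to0$ and $Dz^\alpha=\mu^{-\beta}\to\infty$. By Theorem 2, $z$ is of the same order as $\mu^{-\beta/\alpha}R^*$.

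*Proof of Theorem 4.* The upper bound in (3.3) is Theorem 3 with the stated parameters, for which $y_0\sim y$.

Clearly $R(\mu)\ge R^*$. If $y>\alpha^{-1}\log D$, then $\mu^{-\beta/\alpha}e^{-y}\le z\le1$, and the lower bound follows. So assume that $y\le\alpha^{-1}\log D$.

Fix a typical degree sequence and any division of width $\mu$. List the nodes by increasing degree, and let $T$ be the first $\lceil zn\rceil$ nodes outside the overlap. Let $\omega n$ be the number of overlap nodes that precede the last node of $T$.

By (P1), these overlap nodes and the nodes of $T$ have degree at most $(1+o(1))c_0D(\omega+z)^\alpha=o(D)$. In particular, these overlap nodes have volume $o(\mu)$. Each $U_i$ contains at most $(\mu-\omega)n$ other nodes. Applying (P2) at $x=\max\{\mu-\omega,\mu^2\}$ gives
$$\mathrm{vol}(U_i)\le c_1(\mu-\omega)^\beta+o(\mu^\beta),$$
uniformly in $\omega\in[0,\mu]$. We also have
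$$(\omega+z)^\alpha\le(1+\epsilon)\omega^\alpha+C_\epsilon z^\alpha,\qquad Jc_0c_1D\max_{0\le\omega\le\mu}\omega^\alpha(\mu-\omega)^\beta=y .$$
Therefore $Jd_i\mathrm{vol}(U_i)\le(1+2\epsilon)y+C_\epsilon$ for all $i\in T$. Theorem 1 gives
$$R(\mu)\ge c_\epsilon z\,e^{-(1+\epsilon)(1+2\epsilon)y}-D^{-a}.$$
The first term is at least a fixed negative power of $D$, so it absorbs the second when $a$ is large. Replacing $\epsilon$ by a smaller number proves (3.3).

Finally, $\mu=t\mu_c$ satisfies (A3), with $y=t^{\alpha+\beta}\gamma\log D$ and $\mu^{-\beta/\alpha}=D^{\gamma+o(1)}$. Letting $\epsilon\downarrow0$ in (3.3) gives (3.4). ∎

*Proof of Theorem 5.* Fix a typical degree sequence.

For (a), let $T$ be the $\lceil zn\rceil$ nodes of smallest degree. By (P1), their degrees are $O(\mu^{-\beta})=o(D)$. So more than half of all nodes have a strictly larger degree. The inclusion probabilities sum to at most $\mu n$, and monotonicity gives $P(i\in S_0\mid d)\le2\mu$ for $i\in T$. By (P2), $\mathrm{vol}(U_i)=O(\mu^\beta)$, so $d_i\mathrm{vol}(U_i)=O(1)$ on $T\setminus S_0$. Theorem 1 now bounds the risk below by $cz$. Algorithm 1 with $\omega_1=0$, $\omega_2=\mu/2$ and $m=\lfloor\mu n/2\rfloor$ is monotone, and it attains this order by Theorem 3.

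For (b), Lemma S1(a) and (S.1) show that at least $cn(D\mu)^{-1/\alpha}$ nodes have degree at most $1/\mu$. Each of them lies outside the overlap with probability at least $1-\mu$. Given that such a node $i$ does, every other node belongs to $U_i$ with probability at most $\mu$, by symmetry. The conditional mean of $\mathrm{vol}(U_i)$ is thus at most $\mu+d_i/d(S)\le2\mu$. Jensen's inequality and Theorem 1 give a risk of at least $c(D\mu)^{-1/\alpha}$, and Theorem 2 completes the proof. ∎
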